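# THE RATE OF DECREASE OF THE LEARNING COMPONENT OF DYNAMIC ALLOCATION INDICES

Claude

*Autonomous unpublished manuscript*

The learning component of a dynamic allocation index is its excess over the expected immediate reward. Gittins and Wang proved that for a Bernoulli arm with a beta prior of fixed mean it decreases with the prior sample size $n$. Here the rate of decrease is bounded on both sides, for every $n$ and every discount factor $a$. The learning component still decreases after multiplication by $n+(1+a)/(1-a)$, whereas its ratio to the index increases after multiplication by $n$. It also obeys a power law whose exponent approaches $1/2$, uniformly in $a$, when $n$ is large and the component is small. The exponents $1$ and $1/2$ are best possible. The power law comes from a criterion for comparing two indices which holds for nonconjugate priors, general discounting and any family with a monotone likelihood ratio.

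*Key words and phrases.* Dynamic allocation index, Gittins index, multiarmed bandit, expectile, break-even observation.

## 1. Introduction.

In a Bayesian multiarmed bandit problem with geometric discounting it is optimal to pull an arm with the largest dynamic allocation index [Gittins and Jones (1974); Gittins (1989)]. The index allows both for the next reward and for the use that can later be made of the next observation. Gittins and Wang (1992), cited below as GW, called the second allowance the *learning component*. For Bernoulli and normal arms with conjugate priors of fixed mean they proved that it decreases with the prior sample size $n$. This paper asks how fast it decreases.

The qualitative result has since been widely extended. Yu (2011a, b) proved it for regular discount sequences, for conjugate priors in exponential families, for certain nonconjugate Bernoulli and normal priors, and for Dirichlet process priors. Bayraktar and Wang (2026) obtained a corresponding ordering of future posterior means for general priors in exponential families.

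Less is known about rates. For Wiener and normal arms, Bather (1983) and Yao (2006) showed that $n^{1/2}$ times the learning component is nonincreasing. Yao's proof rests on invariance under changes of location and scale, which a Bernoulli arm lacks. For that arm Wang (1991) gave the order $O(1/n)$, and Chang and Lai (1987) and Brezzi and Lai (2002) gave approximations for discount factors near 1. Our results are inequalities between the indices at any two sample sizes.

Given $\theta\in\Theta\subset\mathbb R$, let $X_1,X_2,\ldots$ be independent real observations with density $f(x|\theta)$. We suppose that these densities are positive on a common sample space and have a monotone likelihood ratio, and that the expected reward $r(\theta)$ from an observation is nondecreasing. The state of the process is the current distribution $\Pi$ of $\theta$. We assume that posteriors exist for every history and that $r$ is integrable under the prior and every posterior. The reward at time $t$ has weight $a_t\ge0$, where $a_0=1$ and $\sum a_t<\infty$. For a stopping time $1\le\tau\le\infty$ put

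$$
w_\tau(\theta)=\sum_{t\ge0}a_tP_\theta(\tau>t),\qquad
\nu(\Pi)=\sup_\tau\frac{\int r\,w_\tau\,d\Pi}{\int w_\tau\,d\Pi},\qquad
L(\Pi)=\nu(\Pi)-\int r\,d\Pi. \tag{1}
$$

When $a_t=a^t$, $\nu$ is the dynamic allocation index and $L$ is its learning component. For a regular discount sequence $\nu$ is the break-even value [Berry and Fristedt (1985), Chapter 5]. Randomized stopping times do not increase the supremum (see the Note after Lemma 1 of GW). Since $1\le w_\tau\le\sum a_t$,

$$
\nu(\Pi)-\rho\quad\text{has the same sign as}\quad\sup_\tau\int(r-\rho)\,w_\tau\,d\Pi. \tag{2}
$$

We need the following form of the familiar principle that larger observations favour continuation.

**THEOREM 1.** *For each $\rho$ the supremum in (2) is attained by a stopping time for which $w_\tau$ is nondecreasing.*

**PROOF.** For $x=(x_1,\ldots,x_t)$ let $\ell_x(\theta)=\prod f(x_i|\theta)$. For $1\le t<T$ let $C_{t,T}$ be the set of $x$ for which some stopping time $1\le\sigma\le T-t$ of the later observations satisfies

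$$
\int(r-\rho)\,v\,\ell_x\,d\Pi>0,\qquad\text{where } v(\theta)=\sum_{s\ge0}a_{t+s}P_\theta(\sigma>s).
$$

Let $C_{T,T}$ be empty. If $x'\ge x$ coordinatewise, then $\ell_{x'}/\ell_x$ is positive and nondecreasing, while $(r-\rho)v$ can change sign only from negative to positive. Thus $x\in C_{t,T}$ implies $x'\in C_{t,T}$.

By backward induction, the first time $\tau_T$ at which $(X_1,\ldots,X_t)\notin C_{t,T}$ is optimal among stopping times bounded by $T$. The events $\{\tau_T>t\}$ are increasing in the observations, which are stochastically increasing in $\theta$. Hence $w_{\tau_T}$ is nondecreasing. The sets $C_{t,T}$ grow with $T$, so $\tau_T$ increases to a stopping time $\tau$, and $w_{\tau_T}\uparrow w_\tau$. Dominated convergence shows that $\tau$ is optimal. □

For a Bernoulli reward process $r(\theta)=\theta$ is the success probability. The state $(\alpha,n)$ denotes the beta distribution with parameters $\alpha$ and $n-\alpha$. With $a_t=a^t$ and $0<a<1$, Theorem 2 of GW states that

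$$
\nu(\alpha,n)<\nu(\alpha',n')\quad\text{if }\alpha/n\le\alpha'/n',\ n'\le n\text{ and }(\alpha,n)\ne(\alpha',n'). \tag{3}
$$

Our main result, Theorem 2 in Section 2, sharpens (3) to bounds on the rate of decrease from both sides. Roughly, the learning component falls at a rate between $n^{-1/2}$ and $n^{-1}$, and both extremes occur. Section 3 treats other distributions. It shows that among states of equal index the learning component decreases with information even when measured against the value of perfect information. Section 4 disproves a conjecture of Yu (2011a).

## 2. Bernoulli reward processes.

Four lemmas precede the theorem. The first holds in the general setting of Section 1.

Say that $\Pi'$ is *more diffuse* than $\Pi$ if it has a density $\phi$ with respect to $\Pi$ such that every set $\{\phi\le q\}$ is an interval of $\Theta$. A beta state $(\alpha',n')$ is more diffuse than $(\alpha,n)$ whenever $n'\le n$, since $\log\phi$ is then convex in $\operatorname{logit}\theta=\log\{\theta/(1-\theta)\}$. For a given level $\rho$ write

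$$
G=\int(r-\rho)^+d\Pi,\qquad H=\int(\rho-r)^+d\Pi,
$$

and let $G',H'$ be the same quantities for $\Pi'$. The ratio $G/H$ is the Omega ratio of Keating and Shadwick (2002). Let $P_+$ and $P_-$ have densities $(r-\rho)^+/G$ and $(\rho-r)^+/H$ with respect to $\Pi$, and write $E_\pm$ for the corresponding expectations.

The proof of Lemma 1 keeps a monotone rule fixed while the prior changes. Bayraktar and Wang (2026) use this device for a single upper event and priors with equal means. Here the means need not agree, and it is this freedom that produces a rate.

**LEMMA 1.** *Let $\Pi'$ be more diffuse than $\Pi$, and suppose that $G,H>0$ and $G'/G\ge H'/H$. If $\nu(\Pi)\ge\rho$, then $\nu(\Pi')\ge\rho$, with strict inequality when $G'/G>H'/H$.*

**PROOF.** Take $w=w_\tau$ from Theorem 1 for the prior $\Pi$. Then $w$ is bounded and nondecreasing, $w\ge1$, and $\int(r-\rho)w\,d\Pi\ge0$.

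Put $q=G'/G=E_+\phi$. Since $E_-\phi=H'/H\le q$, the interval $I=\{\phi\le q\}$ meets both $\{r>\rho\}$ and $\{r<\rho\}$. Hence the points of $\{r>\rho\}$ outside $I$ lie above $I$, and those of $\{r<\rho\}$ outside $I$ lie below it. Let $w_+$ be the supremum of $w$ on $I\cap\{r>\rho\}$, and $w_-$ its infimum on $I\cap\{r<\rho\}$. Then

$$
(\phi-q)(w-w_+)\ge0\ \text{ on }\{r>\rho\},\qquad
(q-\phi)(w-w_-)\ge0\ \text{ on }\{r<\rho\}.
$$

Therefore

$$
\begin{aligned}
\int(r-\rho)w\,d\Pi'-q\int(r-\rho)w\,d\Pi
&=G\,E_+[(\phi-q)w]+H\,E_-[(q-\phi)w]\\
&\ge Hw_-(q-H'/H).
\end{aligned}
$$

Both assertions follow from (2). □

For the rest of this section the process is Bernoulli and $a_t=a^t$, with $0<a<1$. We have $\alpha/n<\nu(\alpha,n)<1$. For the first inequality, take a second observation only after a success. For the second, use $1\le w_\tau\le1/(1-a)$.

Fix a prior mean $\lambda\in(0,1)$, and for $\lambda<\rho<1$ define

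$$
\delta(\rho,n)=\operatorname{logit}\rho-\operatorname{logit}\lambda+\varepsilon+(2\varepsilon)^{1/2},
\qquad \varepsilon=\frac1{n\lambda(1-\lambda)}. \tag{4}
$$

**LEMMA 2.** *Let $0<p\le1/\{2+\delta(\rho,n)\}$. For all $m<n$ sufficiently close to $n$, the ratio $G/H$ at level $\rho$ is strictly larger in the state $(\mu m,m)$ than in the state $(\lambda n,n)$, where*

$$
\mu=\rho-(\rho-\lambda)(n/m)^p.
$$

**PROOF.** Put $y=\operatorname{logit}\theta-\operatorname{logit}\rho$ and $h(y)=\log(1-\rho+\rho e^y)-\rho y$. Then $h(0)=0$, $h'=\theta-\rho$ and $h''=\theta(1-\theta)$. With $d=n(\rho-\lambda)$, the prior density of $y$ is proportional to $e^{-nh(y)-dy}$, which decays exponentially in both directions. Under $P_+$ and $P_-$ the density is proportional to $|h'|e^{-nh-dy}$, on the positive and negative half-lines respectively.

Write $s_\pm=E_\pm|y|$. Regarding $G/H$ as a function of $(n,d)$, we have

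$$
\frac{\partial}{\partial d}\log\frac GH=-(s_++s_-),\qquad
\frac{\partial}{\partial n}\log\frac GH=E_-h-E_+h.
$$

The derivative of $he^{-nh-dy}$ integrates to zero on each half-line, so

$$
nE_+h=1-d\,E_+(h/|h'|),\qquad nE_-h=1+d\,E_-(h/|h'|). \tag{5}
$$

The state $(\mu m,m)$ corresponds to the pair $(m,d(m/n)^{1-p})$. Along this path the derivative of $\log(G/H)$ with respect to $\log m$, at $m=n$, is therefore

$$
d\,\{p(s_++s_-)-E_+\chi-E_-\chi\},\qquad\text{where }\chi(y)=|y|-h(y)/|h'(y)|.
$$

We must show that this is negative. It is enough to prove that

$$
E_\pm\chi>\frac{s_\pm}{2+s_\pm}\qquad\text{and}\qquad s_\pm\le\delta(\rho,n). \tag{6}
$$

Since $yh'(y)-h(y)=\int_0^yzh''(z)\,dz$, the quantity $\chi(y)$ is the mean of $|z|$ under the density proportional to $h''(z)$ between $0$ and $y$. Also $|(\log h'')'|=|1-2\theta|\le1$, so $h''(z)e^{|z|}$ increases with $|z|$ on either side of zero. Replacing $h''(z)$ by $e^{-|z|}$ thus lowers this mean, which gives

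$$
\chi(y)\ge1-\frac{|y|}{e^{|y|}-1}.
$$

The right side is concave in $|y|$, because $x\coth x$ is convex.

Under either $P_+$ or $P_-$ the density of $|y|$ is log-concave. Indeed $h$ is convex, and $|h'(y)|$ is proportional to $|e^y-1|/(1-\rho+\rho e^y)$, which is log-concave on each half-line. A log-concave distribution on $(0,\infty)$ is smaller in the convex order than the exponential distribution with the same mean, by the cut criterion of Karlin and Novikoff (1963). With $u=1/s_\pm$ it follows that

$$
E_\pm\chi\ge1-\int_0^\infty\frac{x\,ue^{-ux}}{e^x-1}\,dx
=1-\sum_{j\ge1}\frac u{(j+u)^2}
>1-\sum_{j\ge1}\frac u{(j+u)^2-\frac14}=\frac{s_\pm}{2+s_\pm}.
$$

This is the first part of (6).

For the second part keep the prior fixed, and write $s_\pm(\rho)$ to show the dependence on the level. Under $P_+$ the density of $y$ is proportional to $(e^y-1)g(y+\operatorname{logit}\rho)$, where $g(\eta)=e^{\lambda n\eta}(1+e^\eta)^{-n-1}$ is log-concave. This density decreases in the likelihood ratio order as $\rho$ increases. Under $P_-$ the distribution of $\theta$ increases in that order, since $(\rho-\theta)/(\lambda-\theta)$ is increasing on $\theta<\lambda$. Hence

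$$
s_+(\rho)\le s_+(\lambda),\qquad
s_-(\rho)\le s_-(\lambda)+\operatorname{logit}\rho-\operatorname{logit}\lambda.
$$

At the level $\lambda$ we have $d=0$, and (5) gives $E_\pm h=1/n$. Integrating $h''(z)\ge\lambda(1-\lambda)e^{-|z|}$ twice,

$$
\frac{h(y)}{\lambda(1-\lambda)}\ge|y|-1+e^{-|y|}\ge\frac{y^2}{2+|y|}.
$$

By Jensen's inequality $s=s_\pm(\lambda)$ satisfies $s^2/(2+s)\le\varepsilon$, so $s\le\varepsilon+(2\varepsilon)^{1/2}$. This completes (6). □

The next lemma works in the opposite direction. Further observations whose average equals the index raise the index.

**LEMMA 3.** *If $\nu(\alpha,m)=\rho$ and $n>m$, then $\nu(\alpha+\rho(n-m),n)>\rho$.*

**PROOF.** For the moment let $\rho\in(0,1)$ be arbitrary. For $-\rho n<D<(1-\rho)n$ let $Q_n(D)$ be $n$ times the supremum in (2) for the state $(\rho n+D,n)$, and let $U_n=\max(0,Q_n)$. Put $D_0=D-\rho$ and $D_1=D+1-\rho$. The dynamic programming equation is $Q_n(D)=D+aP_nU_{n+1}(D)$, where

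$$
\begin{aligned}
P_nu(D)&=\frac{(\rho n+D)u(D_1)+\{(1-\rho)n-D\}u(D_0)}{n+1}\\
&=\rho u(D_1)+(1-\rho)u(D_0)-\frac{Ju(D)}{n+1},
\end{aligned} \tag{7}
$$

and $Ju(D)=D_1u(D_0)-D_0u(D_1)$. By the first expression, $P_n$ preserves nonnegativity and monotonicity in either direction, and it fixes the function $u(D)=D$.

Let $U_n^0=0$ and $U_n^T(D)=\max\{0,D+aP_nU_{n+1}^{T-1}(D)\}$, so that $U_n^T\to U_n$. Put $A_T=\sum_{t<T}a^t$ and $V_n^T(D)=U_n^T(D)-A_TD$. Then

$$
V_n^T(D)=\max\{-A_TD,\ aP_nV_{n+1}^{T-1}(D)\}.
$$

By induction, and in the limit also for $T=\infty$,

$$
U_n^T\ge0\text{ is nondecreasing},\qquad V_n^T\ge0\text{ is nonincreasing}. \tag{8}
$$

Take $u=U_{m+1}^T$. If $D_0\ge0$, then $Ju(D)=JV_{m+1}^T(D)\ge0$ by the second part of (8). If $D_0<0$, the first part gives

$$
Ju(D)\ge\min(1,|D_0|)\,u(D_1)\ge0, \tag{9}
$$

as is seen by treating $D_1\ge0$ and $D_1<0$ separately. Thus (7) gives $P_nu\ge P_mu$, and induction on $T$ gives $U_n^T\ge U_m^T$ on the domain of the latter, for all $n>m$. Letting $T\to\infty$ and using (7) again,

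$$
Q_n(D)\ge Q_m(D)+a\Big(\frac1{m+1}-\frac1{n+1}\Big)JU_{m+1}(D).
$$

Now let $\rho=\nu(\alpha,m)$ and $D=\alpha-\rho m<0$. Then $Q_m(D)=0$, which forces $U_{m+1}(D_1)>0$. By (9), $Q_n(D)>0$, and (2) gives the result. □

The preceding lemmas compare states at one level of the index. The last lemma converts these into comparisons at one value of the mean. It is closely related to the ordering of Dirichlet bandits in Theorem 1 of Yu (2011b).

**LEMMA 4.** *For fixed $n$, both $\nu(\alpha,n)/\alpha$ and $\{1-\nu(\alpha,n)\}/(n-\alpha)$ are nonincreasing in $\alpha$. In particular, $\nu$ is continuous and strictly increasing in $\alpha$.*

**PROOF.** Let $\alpha<\alpha'$, and let $(Y_1,Y_2,Y_3)$ be Dirichlet with parameters $(\alpha,\alpha'-\alpha,n-\alpha')$. Given these probabilities, draw independent labels from $\{1,2,3\}$. Let $X_t$ indicate label 1, and let $X_t'$ indicate label 1 or 2. These are Bernoulli processes started from $(\alpha,n)$ and $(\alpha',n)$, with parameters $\theta=Y_1$ and $\theta'=Y_1+Y_2$.

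The ratio $B=\theta/\theta'$ is independent of $(\theta',X')$, and $X$ arises from $X'$ by retaining each success with probability $B$. Likewise $C=(1-\theta')/(1-\theta)$ is independent of $(\theta,X)$, and $X'$ arises from $X$ by retaining each failure with probability $C$. So a stopping time for either process is a randomized stopping time for the other.

Write $A_\tau=\sum_{t<\tau}a^t$. If $\tau$ is a stopping time for $X'$, then

$$
\nu(\alpha,n)\,EA_\tau\ge E(\theta A_\tau)=\frac{\alpha}{\alpha'}E(\theta'A_\tau).
$$

If $\tau$ is a stopping time for $X$, then

$$
\{1-\nu(\alpha',n)\}EA_\tau\le E\{(1-\theta')A_\tau\}=\frac{n-\alpha'}{n-\alpha}E\{(1-\theta)A_\tau\}.
$$

Divide by $EA_\tau$ and optimize over $\tau$ in each case. □

Write $\nu_n=\nu(\lambda n,n)$, $L_n=\nu_n-\lambda$ and $K=(1+a)/(1-a)$.

**THEOREM 2.** *For a Bernoulli reward process with $0<a<1$ and $0<\lambda<1$, and for all real $n>m>0$,*

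$$
\text{(i)}\qquad (n+K)L_n<(m+K)L_m;
$$

$$
\text{(ii)}\qquad \frac{nL_n}{\nu_n}>\frac{mL_m}{\nu_m};
$$

$$
\text{(iii)}\qquad \frac{L_n}{1-\nu_n}<\Big(\frac mn\Big)^{p}\frac{L_m}{1-\nu_m},
\qquad\text{where } p=\frac1{2+\delta(\nu_m,m)}.
$$

**PROOF.** (i) Start from $(\lambda n,n)$. Put $S_t=\sum_{i\le t}X_i$ and $Z_t=S_t-\lambda t$, so that the posterior mean is $\mu_t=\lambda+Z_t/(n+t)$. Let $\tau$ be the first time at which the index is below $\nu_n$. This time attains the supremum in (1) [Gittins (1989), Theorem 3.4(iii)]. By (3), $Z_t\ge0$ on $\{\tau>t\}$. Define

$$
W=\sum_ta^tP(\tau>t),\qquad e_t=E[(\mu_t-\lambda)I\{\tau>t\}]\ge0,
$$

so that $\sum a^te_t=L_nW$.

As in GW, we couple this process with a dominating one, denoted by primes and started from $(\lambda m,m)$. At time $t$ draw a fresh uniform variable, and record a success for each process if the variable is at most its posterior mean. If $\tau>t$ and $S_t'\ge S_t$, then

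$$
\mu_t'-\lambda\ge\frac{Z_t}{m+t}=\frac{n+t}{m+t}(\mu_t-\lambda)\ge\mu_t-\lambda,
$$

and so $S_{t+1}'\ge S_{t+1}$. By induction the display holds on $\{\tau>t\}$ for every $t$. The primed process has its own transition probabilities with respect to the filtration of the uniform variables, so $\tau$ is a randomized stopping time for it. Therefore

$$
L_mW\ge\sum_ta^te_t\,\frac{n+t}{m+t}. \tag{10}
$$

Next we bound the mean of $t$ under the weights $a^te_t$. Use the functions $U$ of Lemma 3 with $\rho=\lambda$. On $\{\tau>s\}$, where $s\ge1$, the conditional expectation at time $s$ of $\sum_{s\le t<\tau}a^{t-s}(\mu_t-\lambda)$ is at most

$$
\frac{U_{n+s}(Z_s)}{n+s}
\le\frac{\mu_s-\lambda}{1-a}+\frac{U_{n+s}(0)}{n+s}
\le\frac{\mu_s-\lambda+L_{n+s}}{1-a}
<\frac{\mu_s-\lambda+L_n}{1-a}.
$$

The three inequalities follow from (8), (1) and (3), respectively. Hence

$$
\sum_{t\ge s}a^te_t\le a^s\,\frac{e_s+L_nP(\tau>s)}{1-a}.
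$$

This is strict for $s=1$, since $L_n>0$ implies $P(\tau>1)>0$. Summing over $s\ge1$ and using $(1-a)W\le1$,

$$
\sum_tta^te_t<\frac{L_n(2W-1)}{1-a}\le KL_nW.
$$

The function $(n+t)/(m+t)$ is convex and strictly decreasing in $t$. Jensen's inequality applied to (10) now gives $L_m>L_n(n+K)/(m+K)$.

(ii) Put $\mu=\nu_m-mL_m/n$, which exceeds $\lambda$. Lemma 3 gives $\nu(\mu n,n)>\nu_m$, and Lemma 4 then gives $\nu_n>\lambda\nu_m/\mu$. Thus

$$
\frac{L_n}{\nu_n}=1-\frac\lambda{\nu_n}>1-\frac\mu{\nu_m}=\frac mn\,\frac{L_m}{\nu_m}.
$$

(iii) By (3) and (ii), $1-\lambda/\nu_s$ decreases in $s$ and $s(1-\lambda/\nu_s)$ increases. So $\nu_s$ is continuous, and hence so is $F(s)=s^pL_s/(1-\nu_s)$.

Fix $s\in(m,n]$. Since $\delta(\nu_s,s)\le\delta(\nu_m,m)$, Lemma 2 applies at $s$ with $\rho=\nu_s$. Together with Lemma 1 it shows that, for $s'$ slightly less than $s$,

$$
\nu(\mu s',s')>\nu_s,\qquad\text{where }\mu=\nu_s-L_s(s/s')^p<\lambda.
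$$

By Lemma 4,

$$
\frac{1-\lambda}{1-\nu_{s'}}\ge\frac{1-\mu}{1-\nu(\mu s',s')}>\frac{1-\mu}{1-\nu_s}.
$$

Subtracting 1 from the outer terms gives $F(s')>F(s)$. The maximum of $F$ on $[m,n]$ is therefore attained only at $m$. □

Part (i) is strongest when $m$ is large compared with $1/(1-a)$. Part (iii) does not require this: by (4), its exponent tends to $1/2$ as $m\to\infty$ and $L_m\to0$, however $a$ varies. The exponent is small for small $m$, as it must be, because $L_m/(1-\nu_m)$ has a finite positive limit as $m\to0$.

To obtain bounds on the index itself, let

$$
c(\lambda)=\sum_{k\ge1}\frac{a^k}{k}E(B_k-k\lambda)^+,
$$

where $B_k$ is binomial with parameters $k$ and $\lambda$. For $0<\rho<1$ define the isoindex curve $\alpha(n)$ by $\nu(\alpha(n),n)=\rho$. It exists and is unique by Lemma 4 and the bounds $\alpha/n<\nu(\alpha,n)\le\alpha/\{n(1-a)\}$. GW showed that $\rho-\alpha(n)/n$ decreases.

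**COROLLARY 1.** *For every $n>0$,*

$$
\frac{c(\lambda)}{n+K}<L_n<\frac{\nu_n}{\lambda}\,\frac{c(\lambda)}n,
$$

*and $nL_n\to c(\lambda)$. Moreover $\rho n-\alpha(n)$ increases strictly to $c(\rho)$.*

**PROOF.** We claim that $n\{\nu(\lambda_nn,n)-\lambda_n\}\to c(\lambda)$ whenever $\lambda_n\to\lambda$. Given this, the bounds follow from Theorem 2(i) and (ii). The monotonicity of $\rho n-\alpha(n)$ follows from Lemma 3, and its limit from the claim with $\lambda_n=\rho-x/n$ for $x$ on either side of $c(\rho)$.

For the state $(\lambda_nn,n)$ and the level $\lambda_n+x/n$, the integral in (2), multiplied by $n$, equals

$$
E\sum_{t<\tau}a^t\Big\{\frac{n(S_t-\lambda_nt)}{n+t}-x\Big\}.
$$

The $t$th term is bounded by $a^t(t+|x|)$, and the law of $(X_1,\ldots,X_t)$ converges to that of independent Bernoulli$(\lambda)$ variables. So the expression converges, uniformly in $\tau$, to $E\sum_{t<\tau}a^t(Z_t-x)$, where $Z_t=S_t-\lambda t$ is now a random walk with mean zero. The supremum of this limit over $\tau$ is strictly decreasing in $x$. It remains to show that it vanishes at $x=c=c(\lambda)$.

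We use the running minimum argument of Weber (1992); compare also Kaspi and Mandelbaum (1995). Let $M_t=\min_{0\le k\le t}Z_k$. Kac's formula [see Spitzer (1956)] states that $-EM_t=\sum_{k=1}^tEZ_k^-/k$. Since $EZ_k^-=EZ_k^+$, it gives $\sum a^tEM_t=-c/(1-a)$. Applying this identity at time 0 and again at time $\tau$,

$$
E\sum_{t<\tau}a^t(Z_t-c)
=E\sum_{t\ge0}a^tM_t-E\sum_{t\ge\tau}a^t\min_{\tau\le k\le t}Z_k
\le E\sum_{t<\tau}a^tM_t\le0.
$$

Equality holds throughout when $\tau$ is the first time at which $Z_t<0$. □

*Note.* The exponents in Theorem 2 cannot be improved. Since $nL_n$ has a finite positive limit, (i) fails with any higher power of $n+K$, and (ii) fails with any lower power of $n$.

For (iii), let $\mathcal I(x)=\lambda\log(\lambda/x)+(1-\lambda)\log\{(1-\lambda)/(1-x)\}$ on $[\lambda,1)$. We show that

$$
\nu_n\to\mathcal I^{-1}(\kappa)\qquad\text{if } a=1-e^{-\kappa n}\text{ with }\kappa>0\text{ fixed}. \tag{11}
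$$

This is in the spirit of Chang and Lai (1987). Laplace's method gives $P(\theta>x)=\exp\{-n\mathcal I(x)+o(n)\}$ for $\lambda<x<1$. If $\mathcal I(\rho)>\kappa$, the supremum in (2) is at most $\lambda-\rho+e^{\kappa n}P(\theta>\rho)$, which is eventually negative.

If instead $\mathcal I(\rho+2\xi)<\kappa$ for some $\xi>0$, take $N=n^2$ observations, and then continue for ever if their mean exceeds $\rho+\xi$ and stop otherwise. By Hoeffding's inequality the integral in (2) is at least

$$
-N+a^Ne^{\kappa n}\big\{2\xi(1-e^{-2N\xi^2})P(\theta>\rho+2\xi)-e^{-2N\xi^2}\big\},
$$

which tends to infinity. This proves (11).

Now take $a=1-e^{-4\kappa m}$ and $n=4m$. Let $m\to\infty$ and then $\kappa\to0$. Since $\mathcal I$ is asymptotically quadratic at $\lambda$, (11) gives $L_{4m}/L_m\to1/2$ and $\delta(\nu_m,m)\to0$. So (iii) fails for every fixed exponent greater than $1/2$, even when $\delta$ is arbitrarily small.

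## 3. Sampling processes with general distributions.

We return to the setting of Section 1, and consider priors under which $r$ is not almost surely constant. Define

$$
\omega(\Pi)=\frac{L(\Pi)}{\int\{r-\nu(\Pi)\}^+d\Pi}.
$$

At the level $\rho=\nu(\Pi)$, Theorem 1 gives $\int(r-\rho)w\,d\Pi=0$ for some $w\ge1$, so both $G$ and $H$ are positive. The denominator $G$ is the gain per pull from knowing $\theta$ when the alternative pays $\nu(\Pi)$. Thus $\omega$ measures the learning component in units of the value of perfect information.

Equivalently, the index is an expectile of $r(\theta)$ in the sense of Newey and Powell (1987), at a level determined by $\omega$. Under geometric discounting $\omega\le a/(1-a)$. This bound corresponds to learning $\theta$ after one pull, as in the optimistic index of Gutin and Farias (2016).

**THEOREM 3.** *Let $\Pi'$ be more diffuse than $\Pi$.*

(i) *If $\nu(\Pi')=\nu(\Pi)$, then $\omega(\Pi')\ge\omega(\Pi)$.*

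(ii) *If $\int r\,d\Pi'\ge\int r\,d\Pi$, then $\nu(\Pi')\ge\nu(\Pi)$.*

**PROOF.** Put $\rho=\nu(\Pi)$ and $L=L(\Pi)\ge0$, so that $H=G+L$.

(i) The strict part of Lemma 1 gives $G'/G\le H'/H$. Since $H/G=1+\omega(\Pi)$ and $H'/G'=1+\omega(\Pi')$, the result follows.

(ii) Here $H'\le G'+L$. If $G'\ge G$, then $H'/H\le(G'+L)/(G+L)\le G'/G$, and Lemma 1 applies. To see that $G'\ge G$ we use the usual cut argument. Let $S(y)=\int_{\{r>y\}}(\phi-1)\,d\Pi$. Then

$$
G'-G=\int_\rho^\infty S(y)\,dy,\qquad\int_{-\infty}^\infty S(y)\,dy\ge0.
$$

There is nothing to prove unless $S(y)<0$ for some $y>\rho$. In that case the interval $\{\phi\le1\}$ meets $\{r>y\}$. On $\{r\le y\}$ the function $\phi-1$ can then change sign only from positive to negative, and its integral there is positive. So its integral over $\{r\le z\}$, which is $-S(z)$, is nonnegative for every $z\le y$. Hence $\int_{-\infty}^\rho S\le0$, and $G'\ge G$. □

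Part (ii) is the qualitative conclusion of GW and Yu (2011a), in its nonstrict form, for any monotone likelihood ratio family. Part (i) is the quantitative refinement.

*Note.* The criterion of Lemma 1 cannot be weakened if it is to depend only on the two priors and the level. Consider a natural exponential family with $r(\theta)=E_\theta X_1$, and suppose that $G'/H'<G/H<1$. Use geometric discounting with $G'/H'<1-a<G/H$, and let each pull yield the mean of $N$ observations. For $\Pi'$ the supremum in (2) is at most $G'/(1-a)-H'<0$. For $\Pi$, continue for ever if the first pull exceeds $\rho$, and stop otherwise. As $N\to\infty$ the integral in (2) tends to $G/(1-a)-H>0$. Thus $\nu(\Pi')<\rho<\nu(\Pi)$ for large $N$.

**EXAMPLE 1** (Exponential families). Let $f(x|\theta)=\exp\{\theta x-\psi(\theta)\}$, with any initial prior. Let $(\Sigma,n)$ denote the posterior after $n$ observations with total $\Sigma$. The density of $(\Sigma',n')$ with respect to $(\Sigma,n)$ is proportional to

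$$
\exp\{(\Sigma'-\Sigma)\theta+(n-n')\psi(\theta)\},
$$

which is log-convex when $n'\le n$. Hence $\omega$ is nonincreasing in $n$ along every isoindex curve. For the negative exponential reward process with its conjugate priors, scale invariance makes $\omega$ a function of $n$ alone, and this function is therefore nonincreasing.

**EXAMPLE 2** (Normal reward processes). Let the observations be normal with mean $\theta$ and known variance. For a normal prior of variance $1/n$, neither $L$ nor $\omega$ depends on the prior mean, and

$$
\omega=\omega_n=\frac{z}{E(Y-z)^+},\qquad z=n^{1/2}L,
$$

where $Y$ is standard normal. This expression increases with $z$, so Theorem 3(i) recovers Theorem 1 of Yao (2006).

It also applies where there is no invariance. Suppose that $\Pi$ has a density $\pi$ with $0<m\le-(\log\pi)''\le n$. Every normal prior of variance $1/m$ is more diffuse than $\Pi$, and $\Pi$ is more diffuse than every normal prior of variance $1/n$. Choosing their means so that the three indices agree, we obtain

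$$
\omega_n\le\omega(\Pi)\le\omega_m.
$$

Since $(\rho-\int r\,d\Pi)/\int(r-\rho)^+d\Pi$ increases with $\rho$ above the mean, tables for normal priors bound $\nu(\Pi)$ on both sides.

## 4. A related conjecture.

For a conjugate exponential family and a finite, positive, regular discount sequence, Yu (2011a, Section 5) defines the *break-even observation* $b$. It is the value of the first observation for which the new index, computed with the remaining discount sequence, equals the original index $\nu$. Any value in the interior of the convex hull of the sample space is allowed. He proves that $b$ is at least the prior mean, and conjectures that $b\ge\nu$. The corresponding inequality is true for Dirichlet bandits [Yu (2011b)].

For a Bernoulli arm with geometric discounting the opposite inequality holds in every state. Let $\rho=\nu(\alpha,n)$. By Lemmas 3 and 4 there is a $b_0\in(0,\rho)$ with $\nu(\alpha+b_0,n+1)>\rho$, so that $b<b_0<\rho$. This also gives finite counterexamples. The sequence $(1,a,\ldots,a^{T-1})$ is regular, and its index $\nu^T$ tends to $\nu$. For all large $T$, therefore,

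$$
\nu^{T-1}(\alpha+b_0,n+1)>\nu^T(\alpha,n)>b_0,
$$

and Yu's conjecture fails.

GW also discuss the conjecture of Berry (1972), which is the analogue of (3) for two unknown arms and a finite undiscounted horizon. The optimal policy in that problem is not given by an index, and the results of this paper do not decide it.
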